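# On the Sparsity Needed for High Dimensional Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prediction interval at a given covariate $x$ is usually derived from a confidence interval for the mean $x^T\beta$, and it inherits the sparsity assumptions of the latter. We show that the two problems separate in high dimensions, and we find their optimal lengths with exact constants. The deciding quantity is the part of the leverage of $x$ carried by omitted variables. Under Gaussian design, the textbook 95% prediction interval from a submodel is valid for every $\beta$ if and only if this part is at most one. Suppose the design covariance $\Sigma$ has spectrum in $[C_{\min},C_{\max}]$ and $d\gg n^2$. Then an interval that is valid without any sparsity can have the oracle length at sparse vectors if and only if $\|x\|_2(C_{\min}^{-1/2}-C_{\max}^{-1/2})\le1$. If $\Sigma$ is unrestricted, $d$ is superpolynomial and validity is required for $S$-sparse vectors, the boundary is $2S\log d=n\log(1+1/h)$, where $h$ bounds $x^T\Sigma^{-1}x$. On both sides of either boundary, confidence intervals for the mean do not shrink, and equal-tailed prediction intervals are strictly longer than the oracle.

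**Keyword:** Prediction, Adaptive inference, Leverage, Omitted variables, Sharp constant, Linear model

## 1 Introduction

Inference with more covariates than observations has been developed mostly for the mean. De-biased estimators give confidence intervals for single coefficients (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), and related corrections handle general linear combinations (Tripuraneni and Mackey, 2020; Cai et al., 2021). With unknown design covariance, an interval for one coefficient that is valid for all $S$-sparse vectors needs length of order $n^{-1/2}+S\log d/n$, even when the true vector is far sparser (Cai and Guo, 2017). Xie and Huang (2026) give bounds of this kind for general loadings. Sparsity of the coefficients can also be traded for sparsity in the inverse covariance (Zhu and Bradic, 2018; Bradic et al., 2022).

Chao et al. (2015) turn to the future response. Given $n$ independent observations from
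$$Y_i=X_i^T\beta+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2),\qquad \beta\in\mathbb R^d,$$
and a fixed covariate $x$, they seek an interval for $Y^*=x^T\beta+\varepsilon^*$. They treat this task as equivalent to finding a confidence interval for $\mu=x^T\beta$. After normalizing $\|x\|_2=1$, they construct intervals under the condition $\|\beta\|_0\log d=o(\sqrt n)$. A consistent estimate of $\mu$ is enough for prediction, so the route through the mean extends to $\|\beta\|_0\log d=o(n)$, and there it ends. We ask whether prediction ends there too. *How much sparsity must be assumed for the validity of a prediction interval, if it is to have the oracle length when $\beta$ happens to be sparse?*

Sometimes none is needed. An undetected signal biases the prediction, but it also inflates the residual variance, and the second effect can pay for the first. We make this precise in three ways.

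1. We characterize, in finite samples, when omitting variables preserves the coverage of the textbook interval (Theorem 2.2).
2. We find the optimal length when validity is required for all $\beta\in\mathbb R^d$ (Theorem 2.4).
3. We find it when validity is required for $S$-sparse vectors with $S\log d\asymp n$ (Theorem 3.2). In this range we also obtain the exact limit behind the rate of Cai and Guo (2017). The shortest confidence interval for $\mu$ has length about $2\sigma\sqrt h\,\sinh(S\log d/n)$.

Our coverage holds at the given $x$. By comparison, the finite sample guarantees of conformal methods (Lei et al., 2018) and the results of Leeb (2009) average over the new covariate. Without a model, useful coverage at a point is impossible (Lei and Wasserman, 2014).

Several ingredients come from earlier work.

- The known-variance case of Lemma 2.1 is due to Kaplan and Liu (2024). We prove its Student version with the exact threshold.
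- The relation between omitted-variable bias and residual variance is standard in sensitivity analysis (Hosman et al., 2010; Cinelli and Hazlett, 2020). Scanning over specifications goes back to Leamer (1983).
- Our lower bounds hide a direction in the design, as in Cai and Guo (2017). They use a truncated second moment, as in Ingster et al. (2010) and Reeves et al. (2019).

Section 2 treats models without sparsity and Section 3 treats sparse models. Section 4 discusses the scope of the results. All proofs are in the appendices.

### 1.1 Notations

The covariates are $X_i\sim N(0,\Sigma)$ with $\Sigma\succ0$, independent of the errors. All of $(\beta,\Sigma,\sigma)$ are unknown, and $x\ne0$. Write $\|v\|_\Sigma^2=v^T\Sigma v$. Limits are taken as $n\to\infty$, and $s\ge1$ always satisfies $s\log d=o(n)$.

Fix $0<\alpha<1/2$. Let $z$ and $t_\nu$ be the $1-\alpha/2$ quantiles of the standard normal and Student laws. Let $Z\sim N(0,1)$, with density $\phi$ and tail function $\bar\Phi$, be independent of $Q_\nu=(\chi^2_\nu/\nu)^{1/2}$. Put $Q_\infty=1$.

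The $1-\alpha$ quantile of $|b+\tau Z|$ is denoted $\mathrm{cv}_\alpha(b,\tau)$. It is continuous in $(\alpha,b,\tau)$ and nondecreasing in $|b|$. For $\mathcal K\subset\mathbb R\times[0,\infty)$, set
$$\kappa_P(\mathcal K)=\sup_{\mathcal K}\mathrm{cv}_\alpha(b,\tau),\qquad \kappa_E(\mathcal K)=\sup_{\mathcal K}(|b|+z\tau),\qquad \kappa_C(\mathcal K)=\sup_{\mathcal K}|b|.$$

**Definition 1.1** (Honest intervals). We consider three types of interval.

- Type P (prediction) misses $Y^*$ with probability at most $\alpha$.
- Type E (equal-tailed) misses $Y^*$ on each side with probability at most $\alpha/2$.
- Type C (confidence) misses $\mu$ with probability at most $\alpha$.

An interval is *exactly honest* over $\Theta$ if its bound holds throughout $\Theta$. It is *honest* if the bound holds up to a uniform $o(1)$.

**Definition 1.2** (Optimal half-length). Let $\Theta_0\subset\Theta$ and $\bullet\in\{P,E,C\}$. Then $c_\bullet$ is the infimum of all $c$ for which some interval $I$ of type $\bullet$, honest over $\Theta$, satisfies $\inf_{\Theta_0}\mathbb P(|I|\le2c\sigma)\to1$.

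An oracle who knows the parameters has $(c_P,c_E,c_C)=(z,z,0)$.

## 2 Prediction Intervals for Linear Models without Sparsity

We begin with least squares in a model that omits variables. Fix a $d\times p$ matrix $L$ of rank $p$, and regress $Y_i$ on $L^TX_i$. Let $\hat\mu$ be the fitted value at $L^Tx$, and let $\hat\omega^2$ be the residual variance on $\nu=n-p$ degrees of freedom. The textbook interval is
$$\hat\mu\pm t_\nu\,\hat\omega\sqrt{1+\ell},\qquad \ell=x^TL\Big(\sum_iL^TX_iX_i^TL\Big)^{-1}L^Tx.\tag{2.1}$$
Define the *omitted leverage*
$$H_L=x^T\Sigma^{-1}x-x^TL(L^T\Sigma L)^{-1}L^Tx.$$
The following lemma identifies the critical values at which a Student statistic tolerates the exchange of variance for squared bias.

**Lemma 2.1.** Let $3\le\nu<\infty$ and $q>0$. The inequality
$$\mathbb P(|b+\tau Z|>qQ_\nu)\le\mathbb P(|Z|>qQ_\nu)$$
holds for all $b^2+\tau^2\le1$ if and only if $q^2\ge3\nu/(\nu-2)$. For $\nu=\infty$ it holds when $q^2\ge3$.

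*Proof.* This is proved in Appendix A.1. □

For $\alpha\le0.05$, the choice $q=t_\nu$ meets the condition for every $\nu\ge3$. Indeed, at $\alpha=0.05$ we have $t_3^2>9$, $t_4^2>6$, $t_9^2>5$ and $z^2>3.75$, and $t_\nu$ decreases in $\nu$.

**Theorem 2.2.** Let $\nu\ge3$ and $t_\nu^2\ge3\nu/(\nu-2)$. For given $\Sigma$ and $x$, the interval (2.1) covers $Y^*$ with probability at least $1-\alpha$ for all $\beta\in\mathbb R^d$ and $\sigma>0$ if and only if $H_L\le1$.

*Proof.* This is proved in Appendix A.2. □

Now take the eigenvalue condition of Chao et al. (2015), with constants $0<C_{\min}<C_{\max}$, and leave $\beta$ free:
$$\Theta=\{(\beta,\Sigma,\sigma):C_{\min}I\preceq\Sigma\preceq C_{\max}I\},\qquad H=\|x\|_2^2\big(C_{\min}^{-1/2}-C_{\max}^{-1/2}\big)^2.\tag{2.2}$$
The single regressor $X_i^Tx$ brings the omitted leverage down to at most $H$. Algorithm 1 applies it to the residuals of a pilot fit. Its center has the form of the calibrated estimator of Chao et al., with a calibration vector parallel to $x$.

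> **Algorithm 1** Prediction interval without sparsity
>
> **Require:** Covariate $x$, level $\alpha$, and a split $n=n_0+m$ with $m\ge4$.
>
> (i) Compute any estimator $\hat\beta$ from the first $n_0$ observations.
>
> (ii) On the other $m$ observations, form $R_i=Y_i-X_i^T\hat\beta$ and $T_i=X_i^Tx/\|x\|_2^2$.
>
> (iii) Set $\ell=1/\sum T_i^2$, $\hat b=\ell\sum T_iR_i$ and $\hat\omega^2=\sum(R_i-\hat bT_i)^2/(m-1)$.
>
> **return** $I=x^T\hat\beta+\hat b\pm t_{m-1}\hat\omega\sqrt{1+\ell}$.

**Corollary 2.3.** If $\alpha\le0.05$ and $H\le1$, Algorithm 1 is exactly honest of type P over $\Theta$. Throughout $\Theta$,
$$\mathbb E(|I|\mid\hat\beta)\le2t_{m-1}\big(\sigma^2+\|\hat\beta-\beta\|_\Sigma^2\big)^{1/2}\Big(1+\frac{\|x\|_2^2}{C_{\min}(m-2)}\Big)^{1/2}.$$

*Proof.* This is proved in Appendix A.3. □

With a Lasso pilot, sparsity therefore shortens the interval but plays no part in its validity. The main theorem of this section shows that no procedure can relax the condition $H\le1$. It also gives the price when the condition fails.

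**Theorem 2.4.** Let $\|x\|_2$ be fixed, let $\Theta$ and $H$ be as in (2.2), and let $\Theta_0$ be the part of $\Theta$ where $\|\beta\|_0\le s$.

(i) If $d/n^2\to\infty$, then $c_\bullet=\kappa_\bullet(\mathcal K)$ for all three types, where
$$\mathcal K=\{(b,\tau):0\le\tau\le1,\ b^2\le H(1-\tau^2)\}.$$
These values are attained by exactly honest intervals. In particular,
$$c_C=\sqrt H,\qquad c_E=\sqrt{z^2+H},$$
and, when $z^2\ge3$, we have $c_P=z$ if and only if $H\le1$.

(ii) If $d/n^2\to0$, then $(c_P,c_E,c_C)=(z,z,0)$.

*Proof.* This is proved in Appendix A.4. □

Take $\alpha=0.05$ and $d\gg n^2$. At $H=1$, a confidence interval cannot locate the mean more closely than $\pm\sigma$. Yet the future response is covered by the oracle half-length $1.96\sigma$.

For an example beyond the threshold, let $\|x\|_2=1$ and take the range $[1/4,4]$, which contains the spectrum of the simulation design in Chao et al. (2015). Then $c_C=1.5$, $c_E\approx2.47$ and $c_P\approx2.23$. Dropping sparsity altogether lengthens the prediction interval by about 14%.

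## 3 Prediction Intervals for Sparse Linear Models

We now drop the eigenvalue bounds and assume only $\|\beta\|_0\le S$. Let $\hat\beta$ be an $s$-sparse pilot computed from $n_0$ observations. Then $\delta=\beta-\hat\beta$ is $k$-sparse, where $k=S+s$.

Let $\mathbf X$ and $R$ be the design matrix and the pilot residuals of the other $m=n-n_0$ observations, and suppose $k\le\min(d,m-3)$. For any $T\in\mathbb R^m$,
$$R=T\,(x^T\delta)+(\mathbf X-Tx^T)\delta+\varepsilon.\tag{3.1}$$
A decomposition of this kind is used by Zhu and Bradic (2018). For $|J|=k$, let $\Pi_J$ project onto the orthogonal complement of the columns of $\mathbf X-Tx^T$ indexed by $J$. We choose
$$\hat T\in\operatorname*{argmax}_{T\ne0}\|T\|_2\quad\text{subject to}\quad\binom dk^{-1}\sum_{|J|=k}\Big(\frac{\|T\|_2}{\|\Pi_JT\|_2}\Big)^{m-k-2}\le m^{k+1}.\tag{3.2}$$

Like the calibration of Javanmard and Montanari (2014) and Chao et al. (2015), this program minimizes a variance under a constraint that the ideal choice satisfies. Our constraint limits how many submodels can be strongly correlated with $T$. The fewer there are, the less well any of them can also fit the noise.

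**Lemma 3.1.** The maximum in (3.2) is attained whenever the program is feasible. For every $\Sigma$, the vector $T^*=\mathbf X\Sigma^{-1}x/(x^T\Sigma^{-1}x)$ is feasible with probability at least $1-1/m$.

*Proof.* This is proved in Appendix B.1. □

> **Algorithm 2** Intervals for sparse linear models
>
> **Require:** Covariate $x$, level $\alpha$, sparsities $s\le S$, and type $\bullet\in\{P,E,C\}$.
>
> (i) Let $\hat\beta$ be the least squares estimator over $s$-sparse vectors, from $n_0=\lceil(ns\log d)^{1/2}\rceil$ observations.
>
> (ii) Solve (3.2). If it is infeasible, return $\mathbb R$.
>
> (iii) For each $|J|=k$, regress $R$ on $\hat T$ and the columns $J$ of $\mathbf X-\hat Tx^T$. Form the product of the Student interval for the coefficient of $\hat T$ and the chi-square interval for $\sigma$, each equal-tailed of level $1-\alpha/(2m)$. Let $\hat{\mathcal K}$ be the union of these rectangles.
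>
> **return** $x^T\hat\beta\pm\kappa_\bullet(\hat{\mathcal K})$, where $\kappa_\bullet$ is computed with $\alpha(1-2/m)$ in place of $\alpha$.

**Theorem 3.2.** Suppose $\log d/\log n\to\infty$ and $S\log d/n\to\eta\in(0,\infty)$. Fix $h>0$, let $x$ be any sequence of nonzero vectors, and set
$$\Theta=\{(\beta,\Sigma,\sigma):\|\beta\|_0\le S\},\qquad\Theta_0=\{(\beta,\Sigma,\sigma):\|\beta\|_0\le s,\ x^T\Sigma^{-1}x\le h\}.$$
Then $c_\bullet=\kappa_\bullet(\mathcal K)$ for all three types, where
$$\mathcal K=\{(b,\tau):e^{-\eta}\le\tau\le1,\ b^2\le h(1-\tau^2)(e^{2\eta}\tau^2-1)\}.$$
Algorithm 2 attains these values without knowing $h$, and it is exactly honest conditionally on any design. In particular, $c_C=\sqrt h\,\sinh\eta$ and $c_E>z$. When $z^2\ge3$,
$$c_P=z\quad\text{if and only if}\quad\eta\le\tfrac12\log(1+1/h).$$

*Proof.* This is proved in Appendix B.2. □

For $h=1$, a 95% prediction interval can thus be protected against about $0.35\,n/\log d$ nonzero coefficients at no asymptotic cost, and against no more. When $x=\sqrt h\,e_1$, the lower bound already holds at $\Sigma=I$ and $\beta=0$.

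## 4 Discussion

In both settings, $\mathcal K$ consists of the pairs of bias and noise level that the data cannot rule out. A confidence interval pays for the width of $\mathcal K$. Whether a prediction interval pays anything depends only on the curvature of $\mathcal K$ at $(0,1)$. The saving requires that the two tails may compensate each other, which is why equal-tailed intervals always pay.

The results concern covariates of bounded leverage, as implied by the assumptions of Chao et al. (2015). A fresh draw from the design has leverage near $d$ and is not covered. Point evaluation in an additive model also has unbounded leverage.

Algorithm 1 is as cheap as its pilot, but Algorithm 2 takes exponential time. We do not know whether the constants of Theorem 3.2 can be reached efficiently, or what they become when $d$ is polynomial in $n$.

# Appendix

## A Proofs for Linear Models without Sparsity

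### A.1 Proof of Lemma 2.1

The left side is nondecreasing in $|b|$. By continuity, it suffices to study
$$f(b)=\mathbb P(|b+\tau Z|>qQ_\nu),\qquad\tau^2=1-b^2,\quad0<b<1.$$
Put $y=qQ_\nu$, whose density is proportional to $y^{\nu-1}e^{-\nu y^2/(2q^2)}$. Differentiating $f(b)=\mathbb E\{\bar\Phi((y-b)/\tau)+\bar\Phi((y+b)/\tau)\}$ gives
$$f'(b)=\tau^{-3}\,\mathbb E\Big[(1-yb)\phi\Big(\frac{y-b}\tau\Big)-(1+yb)\phi\Big(\frac{y+b}\tau\Big)\Big].$$
Let $\theta=b^2/\tau^2$, $\lambda=b/\tau^2$ and $a=1+\theta+\nu/q^2$. Then $f'(b)$ is a positive multiple of
$$\int_0^\infty y^{\nu-1}e^{-ay^2/2}\{\sinh(\lambda y)-\tau^2\lambda y\cosh(\lambda y)\}\,dy.$$
Define a random integer $K\ge0$ by
$$p_j=\mathbb P(K=j)\propto\frac{\lambda^{2j+1}}{(2j+1)!}\int_0^\infty y^{\nu+2j}e^{-ay^2/2}dy,$$
and put $M=2\mathbb EK$. Expanding the hyperbolic functions shows that $f'(b)$ has the sign of $1-\tau^2(1+M)$. This is the sign of $\theta-M$.

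Let $N=\nu+1$ and $u=\lambda^2/a=\theta(1+\theta)/a$. Integration by parts gives
$$(2j+2)(2j+3)p_{j+1}=u(N+2j)p_j.\tag{A.1}$$
Summing over $j$ yields
$$M^2+M+4\operatorname{Var}K=u(N+M).\tag{A.2}$$

We can also write (A.1) as $(j+1)p_{j+1}=\varphi(j)p_j$, where $\varphi(j)=u(N+2j)/(4j+6)$ is decreasing. Hence $\mathbb EK=\mathbb E\varphi(K)\le uN/6$. Chebyshev's association inequality gives
$$\mathbb EK(K-1)=\mathbb EK\varphi(K)\le(\mathbb EK)^2.$$
Thus $\operatorname{Var}K\le\mathbb EK\le uN/6$. By (A.2),
$$\psi(M)\ge u,\qquad\text{where }\psi(v)=\frac{v(1+v)}{v+N/3}.$$

The condition $q^2\ge3\nu/(\nu-2)$ is equivalent to $1+\nu/q^2\le N/3$, so it implies $u\ge\psi(\theta)$. Since $\psi$ is strictly increasing, $M\ge\theta$ and $f'\le0$. This proves sufficiency.

Conversely, (A.1) shows that $M/\theta\to(N/3)/(1+\nu/q^2)$ as $b\downarrow0$. If the condition fails, this limit is below one, and $f$ is strictly increasing near zero.

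For $\nu=\infty$, apply the finite case with critical value $q\{\nu/(\nu-2)\}^{1/2}$ and let $\nu\to\infty$. □

### A.2 Proof of Theorem 2.2

Write $\beta=L\gamma+\delta$ with $L^T\Sigma\delta=0$. Then $Y_i-\gamma^TL^TX_i$ is independent of $L^TX_i$, and it is centered normal with variance $\omega^2=\sigma^2+\|\delta\|_\Sigma^2$. Condition on all $L^TX_i$. Ordinary least squares theory gives
$$\mu-\hat\mu\sim N(x^T\delta,\omega^2\ell),\qquad\hat\omega\sim\omega Q_\nu,\tag{A.3}$$
and these variables are independent.

Let $\delta_0=\Sigma^{-1}x-L(L^T\Sigma L)^{-1}L^Tx$. Then $x^T\delta=\delta_0^T\Sigma\delta$ and $\|\delta_0\|_\Sigma^2=H_L$. By Cauchy–Schwarz, $(x^T\delta)^2\le H_L(\omega^2-\sigma^2)$. Therefore
$$\frac{Y^*-\hat\mu}{\hat\omega\sqrt{1+\ell}}\sim\frac{b+\tau Z}{Q_\nu},\qquad1-\tau^2=\frac{\omega^2-\sigma^2}{\omega^2(1+\ell)},\qquad b^2\le H_L(1-\tau^2).\tag{A.4}$$
If $H_L\le1$, Lemma 2.1 gives the coverage.

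If $H_L>1$, take $\beta=\epsilon\delta_0$ and $\sigma=1$. Since $L^T\Sigma\delta_0=0$, equality holds in (A.4). Moreover, $0<1-\tau^2\le\epsilon^2H_L$ for almost every design. By Lemma C.1(a), the conditional coverage is then almost surely below $1-\alpha$ when $\epsilon$ is small. □

### A.3 Proof of Corollary 2.3

Condition on $\hat\beta$. The residuals $R_i$ follow the linear model with coefficient $\beta-\hat\beta$. Algorithm 1 is the interval (2.1) for this model with $L=x/\|x\|_2^2$, shifted by $x^T\hat\beta$.

Put $v=(C_{\min}C_{\max})^{1/2}$ and $y=x^T\Sigma x/\|x\|_2^2$. Convexity of the reciprocal gives $\Sigma^{-1}\preceq\{(C_{\min}+C_{\max})I-\Sigma\}/v^2$. Hence
$$\frac{H_L}{\|x\|_2^2}\le\frac1{C_{\min}}+\frac1{C_{\max}}-\frac y{v^2}-\frac1y\le\frac1{C_{\min}}+\frac1{C_{\max}}-\frac2v.$$
So $H_L\le H$, which is the inequality of Shisha and Mond (1967). Theorem 2.2 now gives the coverage.

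For the length, note that $\omega^2\le\sigma^2+\|\hat\beta-\beta\|_\Sigma^2$ and $\mathbb E\ell=\|x\|_2^2/\{y(m-2)\}$. Then apply Cauchy–Schwarz. □

### A.4 Proof of Theorem 2.4

*Upper bounds in (i).* Use Algorithm 1 with $n_0=\lfloor n/2\rfloor$ and the pilot of Lemma C.2. Modify its half-length as follows.

- For type P, replace $t_{m-1}$ by the supremum over $\mathcal K$ of the $1-\alpha$ quantile of $|b+\tau Z|/Q_{m-1}$.
- For type E, replace it by the supremum over $\mathcal K$ of the $1-\alpha/2$ quantile of $(b+\tau Z)/Q_{m-1}$.
- For type C, use $\hat\omega$ times the $1-\alpha$ quantile of $|\sqrt H+\sqrt\ell Z|/Q_{m-1}$.

Since $H_L\le H$, (A.3) and (A.4) show that these intervals are exactly honest. Uniformly on $\Theta_0$, we have $\hat\omega/\sigma\to1$ and $\ell\to0$ in probability.

For small $\epsilon>0$, eventually $\mathbb P(Q_{m-1}<1-\epsilon)\le\epsilon$. The multiplier for type P is then at most $\sup_{\mathcal K}\mathrm{cv}_{\alpha-\epsilon}(b,\tau)/(1-\epsilon)$. Since $\mathcal K$ is compact, this tends to $\kappa_P(\mathcal K)$ as $\epsilon\downarrow0$. The same argument applies to the other two types.

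*Lower bounds in (i).* Use the laws of Lemma C.5. Put
$$v=(C_{\min}C_{\max})^{1/2},\qquad w=C_{\min}+C_{\max}-v,$$
so that $C_{\min}<v<w<C_{\max}$. In an orthonormal basis beginning with $x/\|x\|_2$, set $X=(\sqrt v\,T,\sqrt w\,W)$. Then $P_0$ belongs to $\Theta_0$, with $\beta=0$ and $\sigma=1$.

Given $\tau\in(0,1]$, choose $a_1^2=1-v/w$ and $a_2^2=(1-\tau^2)v/w$. Under $P_{a,u}$, the covariance of $X$ has a $2\times2$ block with trace $C_{\min}+C_{\max}$ and determinant $C_{\min}C_{\max}$. Its other eigenvalues equal $w$. So $P_{a,u}$ belongs to $\Theta$. By Lemma C.5(a), it has $\sigma=\tau$ and
$$\mu^2=\frac{\|x\|_2^2}{v}(1-\tau^2)\Big(\frac wv-1\Big)=H(1-\tau^2).$$
Changing the sign of $a_2$ changes the sign of $\mu$.

Draw $u$ uniformly from the unit sphere, and let $u'$ be an independent copy. By Lemma C.5(b), the likelihood ratio of the mixture has second moment
$$\mathbb E(1-\rho^2u^Tu')^{-n}\le\mathbb E\exp\{n|u^Tu'|/(1-\rho^2)\}.$$
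The variable $u^Tu'$ is sub-Gaussian with variance proxy $1/(d-1)$, and $n^2/d\to0$. The bound therefore tends to one, and the mixture tends to $P_0$ in total variation.

Lemma C.4, continuity and monotonicity in $|b|$ now give $c_\bullet\ge\kappa_\bullet(\mathcal K)$. The formulas for $c_C$ and $c_E$ follow by maximizing over $\mathcal K$. The threshold follows from Lemma C.1(b).

*Part (ii).* The lower bounds are Lemma C.4 with $(b,\tau)=(0,1)$. For the upper bounds, use the same pilot and condition on it. Put $\delta=\beta-\hat\beta$ and $\omega_0^2=\sigma^2+\|\delta\|_\Sigma^2$, and define
$$\tilde\omega^2=\frac1m\sum_iR_i^2,\qquad\hat U=\frac1{m(m-1)}\sum_{i\ne j}R_iR_jX_i^TX_j.$$
Statistics like $\hat U$ are used for detection by Ingster et al. (2010).

We have $\mathbb E\hat U=\|\Sigma\delta\|_2^2\le C_{\max}\omega_0^2$ and $\mathbb ER_i^2X_iX_i^T\preceq3C_{\max}\omega_0^2I$. Hoeffding's variance formula gives $\operatorname{Var}\hat U=O\{\omega_0^4(1/m+d/m^2)\}$. Hence, uniformly on $\Theta$,
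$$\tilde\omega/\omega_0=1+o_{\mathbb P}(1),\qquad\hat U/\tilde\omega^2=\|\Sigma\delta\|_2^2/\omega_0^2+o_{\mathbb P}(1).$$

Fix $\epsilon>0$ and put $C=3\|x\|_2/C_{\min}$. If $\hat U>\epsilon^2\tilde\omega^2$, report $\mathbb R$. Otherwise report $x^T\hat\beta\pm(z+C\epsilon)\tilde\omega$ for types P and E, and $x^T\hat\beta\pm C\epsilon\tilde\omega$ for type C.

If $\|\Sigma\delta\|_2>2\epsilon\omega_0$, then $\mathbb R$ is reported with probability tending to one. If not, then $|x^T\delta|\le\frac23C\epsilon\omega_0$, and in any case $\sigma\le\omega_0$. So the intervals are honest. On $\Theta_0$, the bounded interval is reported with probability tending to one, and $\tilde\omega/\sigma\to1$ in probability. Let $\epsilon\downarrow0$. □

## B Proofs for Sparse Linear Models

### B.1 Proof of Lemma 3.1

The quantity $\|\Pi_JT\|_2$ is the infimum of $\|T-(\mathbf X-Tx^T)v\|_2$ over $v$ supported on $J$. It is therefore upper semicontinuous in $T$, and the feasible set is closed in $\mathbb R^m\setminus\{0\}$. If $j\in J$ and $x_j\ne0$, then $\|\Pi_JT\|_2\le\|\mathbf Xe_j\|_2/|x_j|$. The feasible set is thus bounded, and the maximum is attained.

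The entries of $T^*$ are independent $N(0,1/(x^T\Sigma^{-1}x))$ variables. They are uncorrelated with $\mathbf X-T^*x^T$, hence independent of it. By Lemma C.3, the left side of the constraint at $T^*$ has expectation at most $m^k$. Markov's inequality completes the proof. □

### B.2 Proof of Theorem 3.2

*Coverage.* Condition on the pilot and on $\mathbf X$, so that $\hat T$ and $\delta$ are fixed. Suppose (3.2) is feasible, and choose $J\supset\operatorname{supp}\delta$ with $|J|=k$. By (3.1), the regression for this $J$ is correctly specified. Feasibility ensures $\Pi_J\hat T\ne0$. Hence $(x^T\delta,\sigma)\in\hat{\mathcal K}$ with probability at least $1-\alpha/m$.

Also $Y^*-x^T\hat\beta\sim N(x^T\delta,\sigma^2)$. A union bound gives exact honesty for each type. For type E, for instance, each tail has probability at most $\alpha/m+\frac\alpha2(1-2/m)=\alpha/2$.

*Length.* All statements in this step are uniform on $\Theta_0$, and we scale to $\sigma=1$. Put $r=m-k-2$. The assumptions give
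$$r/n\to1,\qquad k\log d/n\to\eta,\qquad k\log m=o(n).$$
By Lemma 3.1, the program is feasible with probability tending to one, and
$$m/\|\hat T\|_2^2\le h+o_{\mathbb P}(1).\tag{B.1}$$

Let $\xi$ be the residual of $\varepsilon$ on $\hat T$. Let $\xi_J$ be its residual on $\hat T$ and the columns $J$ of $\mathbf X-\hat Tx^T$. Lemma C.3, applied in the space $\hat T^\perp$, gives $\mathbb E\{(\|\xi\|_2/\|\xi_J\|_2)^r\mid\mathbf X\}\le m^k$. Combine this with the constraint in (3.2) and Markov's inequality. With conditional probability at least $1-1/m$,
$$\sum_{|J|=k}\Big(\frac{\|\hat T\|_2\,\|\xi\|_2}{\|\Pi_J\hat T\|_2\,\|\xi_J\|_2}\Big)^r\le d^km^{2k+2}.\tag{B.2}$$

The Gram determinant of $\Pi_J\hat T/\|\hat T\|_2$ and $\Pi_J\varepsilon/\sqrt m$ equals
$$\frac{\|\Pi_J\hat T\|_2^2\,\|\xi_J\|_2^2}{m\,\|\hat T\|_2^2}.$$
By (B.2), it is at least $e^{-2\eta}-o_{\mathbb P}(1)$ simultaneously for all $J$.

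Let $A^J$ be the Gram matrix of $\Pi_J\hat T/\|\hat T\|_2$ and $\Pi_JR/\sqrt m$. Lemma C.2 gives $\|R-\varepsilon\|_2=o_{\mathbb P}(\sqrt m)$. Before projection, the Gram matrix of these two vectors is $I_2+o_{\mathbb P}(1)$, because $\hat T$ is independent of $\varepsilon$. So, simultaneously for all $J$,
$$0\preceq A^J\preceq(1+o_{\mathbb P}(1))I_2,\qquad\det A^J\ge e^{-2\eta}-o_{\mathbb P}(1).$$
By compactness, all $A^J$ lie within $o_{\mathbb P}(1)$ of $\mathcal A=\{A:0\preceq A\preceq I_2,\ \det A\ge e^{-2\eta}\}$.

For $A\in\mathcal A$, put $g=A_{12}/A_{11}$ and $\tau^2=\det A/A_{11}$. Both $A_{11}$ and $\tau^2$ lie in $[e^{-2\eta},1]$. Substituting $A_{22}=\tau^2+g^2A_{11}$ into $\det(I_2-A)\ge0$ gives
$$g^2\le(1-\tau^2)(A_{11}^{-1}-1)\le(1-\tau^2)(e^{2\eta}\tau^2-1).\tag{B.3}$$

In regression $J$, the estimated coefficient of $\hat T$ is $g(A^J)\sqrt m/\|\hat T\|_2$. The estimated noise level is $(1+o(1))\tau(A^J)$. Since $\|\Pi_J\hat T\|_2^2=A^J_{11}\|\hat T\|_2^2$, the sides of all rectangles are uniformly $O_{\mathbb P}(\sqrt{\log m/m})$.

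By (B.1) and (B.3), the set $\hat{\mathcal K}$ lies within $o_{\mathbb P}(1)$ of $\mathcal K$. By continuity, the half-length is at most $\kappa_\bullet(\mathcal K)+o_{\mathbb P}(1)$.

*Lower bounds.* Relabel the coordinates so that $x_1\ne0$. With the variables of Lemma C.5, set
$$X=h^{-1/2}Tx+(0,W^T)^T.$$
This is an invertible linear function of $(T,W)$, and $X^T\beta=h^{-1/2}\mu T+W^T\beta_{-1}$. Under $P_0$ we have $\beta=0$, $\sigma=1$ and
$$x^T\Sigma^{-1}x=\sup_{v\ne0}\frac{(x^Tv)^2}{\operatorname{Var}(X^Tv)}=h.$$
So $P_0$ belongs to $\Theta_0$.

Let $N=S-1$, and take $N$ disjoint blocks of $D=\lfloor(d-1)/N\rfloor$ coordinates of $W$. Form $J$ by drawing one coordinate uniformly and independently from each block. Put $u=\mathbf 1_J/\sqrt N$.

Fix $\rho>0$ with $1-\rho^2>e^{-2\eta}$, and fix $\tau\in[\sqrt{1-\rho^2},1]$. Choose $a$ with $\|a\|_2=\rho$ and $1-a_1^2=(1-\rho^2)/\tau^2$. By Lemma C.5(a), $P_{a,u}$ belongs to $\Theta$ and has
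$$\sigma=\tau,\qquad\mu^2=h(1-\tau^2)\Big(\frac{\tau^2}{1-\rho^2}-1\Big).\tag{B.4}$$
Either sign of $\mu$ is available. We claim that the mixture over $J$ tends to $P_0$ in total variation.

For $B\subset J$, let $\Lambda_B$ be the likelihood ratio of the $n$ copies of $(T,Y,W_B)$. It depends only on $B$, and $\Lambda_J$ is the full likelihood ratio. This marginal model is again of the form in Lemma C.5, with $\rho^2$ replaced by $\rho^2|B|/N$. Use Lemma C.5(b) and the inequality $1-cf\ge(1-c)^f$ for $c\in[0,1)$, $f\in[0,1]$. For $0<\lambda<1$, we get
$$\mathbb E_{a,u}\Lambda_B^\lambda\le e^{\lambda\iota n|B|/N},\qquad\iota=-\frac12\log(1-\rho^2)-\frac1{2\lambda}\log(1-\lambda^2\rho^2).$$
Choose $\lambda,\epsilon>0$ so small that $\iota<(1-2\epsilon)\eta$. Since $N\log D/n\to\eta$, the bound is eventually at most $D^{\lambda(1-2\epsilon)|B|}$.

Let $G_J$ be the event that $\Lambda_B\le D^{(1-\epsilon)|B|}$ for all $B\subset J$. Markov's inequality and $\log N=o(\log D)$ give
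$$P_{a,u}(G_J^c)\le\sum_{j=1}^N\binom NjD^{-\lambda\epsilon j}\to0.\tag{B.5}$$

Take an independent copy $J'$, and let $B=J\cap J'$. Under $P_0$, given the copies of $(T,Y,W_B)$, the variables $\Lambda_J$ and $\Lambda_{J'}$ are independent with mean $\Lambda_B$. Hence
$$\mathbb E_0[\Lambda_J\mathbf 1_{G_J}\Lambda_{J'}\mathbf 1_{G_{J'}}]\le\mathbb E_0\big[\Lambda_B^2\mathbf 1\{\Lambda_B\le D^{(1-\epsilon)|B|}\}\big]\le D^{(1-\epsilon)|B|}.$$

The size $|B|$ is binomial with parameters $N$ and $1/D$. So the average of $\Lambda_J\mathbf 1_{G_J}$ over $J$ has second moment at most $(1+D^{-\epsilon})^N\to1$. By (B.5), its mean tends to one, and its $L^1(P_0)$ distance from the mixture likelihood ratio tends to zero. This proves the claim.

Apply Lemma C.4 to (B.4), and let $1-\rho^2\downarrow e^{-2\eta}$. This gives $c_\bullet\ge\kappa_\bullet(\mathcal K)$. The maximum of $(1-\tau^2)(e^{2\eta}\tau^2-1)$ is $\sinh^2\eta$, which yields $c_C$. The remaining assertions follow from Lemma C.1(b) with $H=h(e^{2\eta}-1)$. □

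## C Supplementary Lemmas

**Lemma C.1.** (a) Fix $\nu\le\infty$ and $q>0$. There is $c>0$ such that, as $(b,\tau)\to(0,1)$,
$$\mathbb P(|b+\tau Z|>qQ_\nu)=\mathbb P(|Z|>qQ_\nu)+c(b^2+\tau^2-1)+o(b^2+|1-\tau^2|).$$

(b) Let $H>0$ and $(0,1)\in\mathcal K\subset\{b^2\le H(1-\tau^2)\}$. Suppose $\mathcal K$ contains points with $\tau\uparrow1$ and $b^2/(1-\tau^2)\to H$. Then $\kappa_E(\mathcal K)>z$. If $z^2\ge3$, then $\kappa_P(\mathcal K)=z$ if and only if $H\le1$.

*Proof.* The function $F(b,v)=\mathbb P(|b+\sqrt vZ|>y)$ is even in $b$ and satisfies $\partial_vF=\frac12\partial_b^2F$. Also $\partial_vF(0,1)=y\phi(y)$. Each of its derivatives is bounded near $(0,1)$, uniformly in $y$. Expanding and averaging over $y=qQ_\nu$ proves (a).

Along the points in (b), $|b|$ is of order $\sqrt{1-\tau}$, so eventually $|b|+z\tau>z$. The assertion about $\kappa_P$ follows from Lemma 2.1 when $H\le1$, and from (a) when $H>1$. □

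**Lemma C.2.** Let $\hat\beta$ be the least squares estimator over $s$-sparse vectors, from $n_0$ observations with $s\log d=o(n_0)$. Then $\|\hat\beta-\beta\|_\Sigma=o_{\mathbb P}(\sigma)$, uniformly over $\|\beta\|_0\le s$ and all $\Sigma,\sigma$.

*Proof.* Let $\mathbf X_0$ be the design. The least squares inequality bounds $\|\mathbf X_0(\hat\beta-\beta)\|_2$ by twice the largest norm of a projection of the noise onto $2s$ columns. Chi-square tails and a union bound show that this is $O_{\mathbb P}(\sigma\sqrt{s\log d})$.

An $n_0\times j$ standard Gaussian matrix has least singular value below $\sqrt{n_0}-\sqrt j-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001). A second union bound gives $\|\mathbf X_0v\|_2\ge\frac12\sqrt{n_0}\|v\|_\Sigma$ for all $2s$-sparse $v$, with probability tending to one. □

**Lemma C.3.** Let $\xi\sim N(0,I_N)$ with $N\le m$. Let $\Pi$ be an orthogonal projection of corank $j\le k$, and let $0<r\le N-k-1$. Then $\mathbb E(\|\xi\|_2/\|\Pi\xi\|_2)^r\le m^k$.

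*Proof.* The case $j=0$ is trivial. Otherwise $\|\Pi\xi\|_2^2/\|\xi\|_2^2$ has the Beta$((N-j)/2,j/2)$ law, and the expectation equals
$$\frac{\Gamma(N/2)}{\Gamma((N-j)/2)}\cdot\frac{\Gamma((N-j-r)/2)}{\Gamma((N-r)/2)}.$$
For $y\ge1/2$, we have $\pi^{-1/2}\le\Gamma(y+1/2)/\Gamma(y)\le\sqrt y$. The expression is therefore at most $(\pi N/2)^{j/2}\le m^k$. □

**Lemma C.4.** Let $P_0$ be a law in $\Theta_0$ with $\sigma=1$, and fix $b\ge0$ and $\tau>0$. Suppose that, for each sign, there is a mixture of laws in $\Theta$ with $(\mu,\sigma)=(\pm b,\tau)$ whose total variation distance from $P_0$ tends to zero. Then
$$c_P\ge\mathrm{cv}_\alpha(b,\tau),\qquad c_E\ge b+z\tau,\qquad c_C\ge b.$$

*Proof.* Let $I=[I_-,I_+]$ be honest, with $P_0(|I|\le2c)\to1$. Under either mixture, $Y^*$ is independent of the data. So the coverage bounds remain true, up to $o(1)$, when the data follow $P_0$ and the target is $\pm b$ or an independent $N(\pm b,\tau^2)$ variable.

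For type C, the interval contains both $\pm b$ with probability at least $1-2\alpha-o(1)$. Hence $c\ge b$.

For type E, adding two tail bounds gives
$$\mathbb E_0\Big[\bar\Phi\Big(\frac{I_+-b}\tau\Big)+\bar\Phi\Big(\frac{-b-I_-}\tau\Big)\Big]\le\alpha+o(1).$$
The function $\bar\Phi$ is convex on $[0,\infty)$. So when $|I|\le2c$, the bracket is at least $\min\{1/2,\,2\bar\Phi((c-b)/\tau)\}$. This forces $c\ge b+z\tau$.

For type P, suppose $c<\mathrm{cv}_\alpha(b,\tau)$. Since $\alpha<1/2$, we may increase $c$ so that also $c\ge b$. The equal mixture of $N(\pm b,\tau^2)$ has density $p(y)\propto e^{-y^2/(2\tau^2)}\cosh(by/\tau^2)$. For $v\ge0$,
$$\log p(c+v)-\log p(c-v)\le2v(b-c)/\tau^2\le0.$$
Thus $[-c,c]$ has the largest $p$-mass among intervals of length $2c$. That mass is below $1-\alpha$, which contradicts honesty. □

**Lemma C.5.** Let $a\in\mathbb R^2$ with $\rho=\|a\|_2\in(0,1)$, and let $u\in\mathbb R^{d-1}$ be a unit vector. Let $(T,Y)\sim N(0,I_2)$ and $W\sim N(0,I_{d-1})$ be jointly Gaussian with cross-covariance $au^T$. Write $P_{a,u}$ for the law of $n$ independent copies, $P_0$ for the law with zero cross-covariance, and $\Lambda_u=dP_{a,u}/dP_0$.

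(a) In the regression of $Y$ on $(T,W)$, the coefficient of $W$ is parallel to $u$. The residual variance $\tau^2$ and the coefficient $g$ of $T$ satisfy
$$\tau^2=\frac{1-\rho^2}{1-a_1^2},\qquad g=-\frac{a_1a_2}{1-a_1^2},\qquad g^2=(1-\tau^2)\frac{a_1^2}{1-a_1^2}.$$

(b) For unit vectors $u,u'$ and $0<\lambda<1$,
$$\mathbb E_0\Lambda_u\Lambda_{u'}=(1-\rho^2u^Tu')^{-n},\qquad\mathbb E_{a,u}\Lambda_u^\lambda=(1-\rho^2)^{-n\lambda/2}(1-\lambda^2\rho^2)^{-n/2}.$$

*Proof.* Given $W$, the pair $(T,Y)$ has mean $a\,u^TW$ and covariance $I_2-aa^T$. This gives (a).

For (b), it suffices to take $n=1$. Put $U=u^TW$ and $V=(a_1T+a_2Y)/\rho$. Then $\Lambda_u$ is the likelihood ratio of the normal pair $(U,V)$ with correlation $\rho$ against independence. Mehler's formula expands it as $\sum_j\rho^jh_j(U)h_j(V)$ in the orthonormal Hermite polynomials $h_j$. Hence $\mathbb E_0\Lambda_u\Lambda_{u'}=\sum_j\rho^{2j}(u^Tu')^j$, which is the first identity.

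Under $P_{a,u}$, the variables $\zeta_\pm=(U\pm V)/\sqrt{2(1\pm\rho)}$ are independent standard normal, and
$$\log\Lambda_u=-\tfrac12\log(1-\rho^2)+\tfrac\rho2(\zeta_+^2-\zeta_-^2).$$
The chi-square moment generating function gives the second identity. □
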